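# Sharp Universality of Persistence Scale-Space Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwitt et al. proved that the exponential of the persistence scale-space kernel is universal on persistence diagrams with at most $N$ points in a bounded region. We determine the exact order of this universality. For the 1-Wasserstein metric, approximating every 1-Lipschitz function to accuracy $\varepsilon$ takes Hilbert space norm $\exp(\Theta(N^2\varepsilon^{-1}\log(N/\varepsilon)))$, with constants independent of $N$ and $\varepsilon$. No other Taylor kernel built on the same feature map does better. We prove the corresponding result for every finite Wasserstein exponent, and deduce how small the maximum mean discrepancy between two well-separated distributions of diagrams can be. We also characterize the Taylor kernels that are universal, with and without the boundedness restrictions, and find the exact approximation exponent on classes of infinite diagrams.

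## 1 Introduction

Persistence diagrams summarize the topology of data across scales, and kernels make these summaries accessible to standard statistical methods. A *universal* kernel, whose reproducing kernel Hilbert space (RKHS) is dense in the continuous functions, is particularly useful: its maximum mean discrepancy (MMD) separates any two distributions of diagrams. Kwitt et al. [10] obtained such a kernel from the persistence scale-space (PSS) kernel $k_\sigma$ of Reininghaus et al. [17]. They showed that $\exp(k_\sigma)$, the *u-PSS kernel*, is universal on the set $\mathcal S_N$ of diagrams with at most $N$ points and with births and deaths in $[-R,R]$.

Density alone does not say how large an approximating function must be. It therefore gives no lower bound on the MMD of two distributions at a given distance, and it does not show how such a bound depends on $N$. Nor does it say which properties of the exponential function are needed.

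**Contribution.** Our main result, Theorem 2, gives matching upper and lower bounds for the universality theorem of [10]. Fix $1\le q<\infty$ and let $\varepsilon\le\varepsilon_0N^{1/q-1}$. The logarithm of the RKHS norm needed to approximate, within $\varepsilon$, every function on $\mathcal S_N$ that is 1-Lipschitz for the $q$-Wasserstein metric has order
$$E(N,\varepsilon)=\frac{N^{1+1/q}}{\varepsilon}\,\log\frac N\varepsilon. \tag{1}$$
For $q=1$, the case treated in [10], this covers all $N$ and all $\varepsilon$ below a constant. The lower bound holds uniformly over all Taylor kernels $K(k_\sigma)$, so the u-PSS kernel is optimal among them up to the constant in the exponent.

Theorem 1 decides exactly which $K$ give a universal kernel, both on $\mathcal S_N$ and on all compact sets of diagrams. Corollary 1 is the resulting sharp comparison between MMD and transport distance. Theorem 3 gives rates without any bound on the number of points.

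**Related work.** The proof in [10] applies a theorem of Christmann and Steinwart [4], which assumes that all Taylor coefficients of $K$ are positive. Later kernels on diagrams include the persistence weighted Gaussian kernel [9] and the sliced Wasserstein kernel [3]; see [20] for universality of the latter on compact sets. Ziegel et al. [22] show that the Gaussian kernel on a separable Hilbert space separates all finite signed measures, which removes compactness from the qualitative separation problem. Perea et al. [15] prove density theorems for template functions. These density and separation theorems give no rates. Fanning and Aktas [6] show that no Lipschitz Hilbert embedding of the whole diagram space has a uniformly continuous inverse, so it is natural to seek rates on restricted classes.

On Euclidean domains, logarithmic approximation rates for analytic kernels go back to Smale and Zhou [18]. Inverse bounds for mean embeddings are studied by Vayer and Gribonval [21] and Pegoraro [14]. The latter work treats a single diagram as a measure, whereas our measures are laws of random diagrams. Minimax results for random diagrams are given by Han et al. [8] and Bagchi et al. [2]. They concern intensity functions and additive mean embeddings, which do not determine the law. Bachmayr et al. [1] study polynomial approximation of symmetric functions. We know of no earlier matching bounds for the u-PSS kernel.

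Our proofs use several classical ideas: Jackson kernels [5], the generating function of Schur's $Q$-functions [13, Section III.8], Lorentz's sign argument for lower bounds [11], and the smallness of incomplete polynomials near an endpoint [12].

**Organization.** Section 2 fixes notation. Section 3 contains the universality criterion and the two bounds. Section 4 applies them to two-sample testing and to infinite diagrams, and Section 5 discusses what remains open.

## 2 Background

Throughout, $\sigma,R>0$ and $q\in[1,\infty)$ are fixed. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line.

**Persistence diagrams.** We write a birth–death pair $(b,d)$ as $p=(x,y)$, with $x=(b+d)/2$ and $y=(d-b)/2$. The diagonal becomes $\{y=0\}$, the mirror image of $p$ is $\bar p=(x,-y)$, and the maximum norm becomes $|p|=|x|+|y|$. Let $\Omega=\{y>0\}$, and let $\mathcal D_1$ be the set of at most countable multisets $F$ in $\Omega$ with $\sum_{p\in F}y_p<\infty$. We identify $F$ with its counting measure and write $F(u)=\sum_{p\in F}u(p)$.

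The $q$-Wasserstein distance $d_q(F,G)$ is the infimum of the $\ell^q$ norm of the displacements over all matchings, where points may be matched to the diagonal. We give $\mathcal D_1$ the topology of $d_1$. Births and deaths in $[-R,R]$ correspond to the triangle $T=\{p\in\Omega:|p|\le R\}$, and $\mathcal S_N$ consists of the diagrams in $T$ with at most $N\ge1$ points, counted with multiplicity. This set is compact [10]. On it, $d_q\le d_1\le 2Nd_q$.

**The PSS kernel.** In these coordinates,
$$k_\sigma(F,G)=\frac1{8\pi\sigma}\sum_{p\in F,\;p'\in G}\Big(e^{-\|p-p'\|_2^2/(4\sigma)}-e^{-\|p-\bar p'\|_2^2/(4\sigma)}\Big).$$
Expanding the cross terms gives $k_\sigma(F,G)=\langle\Phi(F),\Phi(G)\rangle_{\ell^2}$. Here $\Phi(F)=\sum_{p\in F}\phi(p)$, and $\phi$ has the coordinates
$$e_{ij}(x,y)=\frac{x^iy^j\,e^{-(x^2+y^2)/(4\sigma)}}{\sqrt{4\pi\sigma\,(2\sigma)^{i+j}\,i!\,j!}},\qquad i\ge0,\quad j\ge1\text{ odd}. \tag{2}$$
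The map $\Phi$ is $d_1$-Lipschitz on finite diagrams [17, Theorem 2], and hence on $\mathcal D_1$. Formula (2) extends $\phi$ to an entire map from $\mathbb C^2$ to complex $\ell^2$. Summing the squared moduli yields
$$\|\phi(x,y)\|^2=\frac{1}{4\pi\sigma}\,e^{(\operatorname{Im}x)^2/\sigma}\,e^{-\operatorname{Re}(y^2)/(2\sigma)}\sinh\frac{|y|^2}{2\sigma},$$
and so
$$\|\phi(x,y)\|\le C|y|\,e^{(\operatorname{Im}x)^2/(2\sigma)}\qquad\text{for }|y|\le R. \tag{3}$$

**Taylor kernels.** Let $\mathcal X\subset\mathcal D_1$ be bounded and put $\rho=\sup_{\mathcal X}\|\Phi\|$. A nonzero series $K(t)=\sum_n a_nt^n$ is *admissible on $\mathcal X$* if all $a_n\ge0$ and $\kappa^2:=K(\rho^2)<\infty$. The RKHS $\mathcal H_K$ of $K(k_\sigma)$ on $\mathcal X$ consists of the functions
$$g(F)=\sum_n\sqrt{a_n}\,\langle w_n,\Phi(F)^{\otimes n}\rangle,$$
and $\|g\|^2$ is the least value of $\sum_n\|w_n\|^2$ over such representations [19, Theorem 4.21]. We use two consequences.

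- **(H1)** If $a_n>0$, then $\prod_{i=1}^n\langle v_i,\Phi(\cdot)\rangle$ lies in $\mathcal H_K$ and has norm at most $a_n^{-1/2}\prod_i\|v_i\|$.
- **(H2)** Extend the pairings complex-bilinearly. Then $G(v)=\sum_n\sqrt{a_n}\langle w_n,v^{\otimes n}\rangle$ is holomorphic on the open ball $\mathbb B$ of radius $\rho$ in complex $\ell^2$. For a minimal representation of $g$, Cauchy–Schwarz gives $|G|\le\kappa\|g\|$.

**The cost of universality.** Suppose $\emptyset\in\mathcal X$. Let $\operatorname{Lip}(\mathcal X)$ be the set of real functions on $\mathcal X$ that are 1-Lipschitz for $d_q$ and vanish at $\emptyset$. Define
$$A_K(\mathcal X,\varepsilon)=\sup_{f\in\operatorname{Lip}(\mathcal X)}\ \inf\Big\{\kappa\|g\|:\ g\in\mathcal H_K,\ \sup_{\mathcal X}|f-g|\le\varepsilon\Big\},$$
where the infimum of the empty set is $\infty$. The factor $\kappa$ makes this quantity invariant under multiplication of $K$ by a positive constant, so that different kernels can be compared.

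## 3 Sharp universality of persistence scale-space kernels

We first determine when approximation is possible at all.

**Theorem 1.** *(a) Let $K$ be admissible on $\mathcal S_N$. Then $K(k_\sigma)$ is universal on $\mathcal S_N$ if and only if $a_0>0$ and $a_n>0$ for at least $N$ indices $n\ge1$.*

*(b) Let $K$ be entire with nonnegative coefficients. Then $K(k_\sigma)$ is universal on every compact subset of $\mathcal D_1$ if and only if $a_0>0$ and $K$ is not a polynomial.*

*Proof.* Put $\Lambda=\{n:a_n>0\}$. If $0\notin\Lambda$, every function in $\mathcal H_K$ vanishes at $\emptyset$. On the diagrams made of $j=0,\dots,N$ copies of one point, every function in $\mathcal H_K$ lies in the span of the functions $j\mapsto j^n$, $n\in\Lambda$. Universality therefore forces $|\Lambda|\ge N+1$. This proves necessity in both parts.

For sufficiency, let $\mathcal X$ be the compact set in question, and let $\nu$ be a finite signed measure on $\mathcal X$ that annihilates $\mathcal H_K$. By Hahn–Banach, it suffices to show that $\nu=0$.

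For $u\in C_c(\Omega)$, the function $F\mapsto F(u)$ is continuous. We claim that it lies in the closed span of the functions $F\mapsto F(e_{ij})$ in $C(\mathcal X)$. Suppose a finite signed measure $\xi$ annihilates the latter. Then $m(B)=\int F(y\mathbf 1_B)\,d\xi(F)$ is a finite signed measure on $\Omega$. Reflect $m$ evenly across the diagonal and multiply it by $e^{-(x^2+y^2)/(4\sigma)}$. By (2) and symmetry, all moments of the resulting measure vanish. Its Fourier transform is entire, so $m=0$. Hence $\xi$ annihilates $F\mapsto F(u)$, which proves the claim.

By the claim and (H1), $\int F(u_1)\cdots F(u_n)\,d\nu=0$ for all $n\in\Lambda$ and $u_i\in C_c(\Omega)$. Fix a compact $V\subset\Omega$, and let $F_V$ be the restriction of $F$ to $V$, which is a Borel function of $F$. We obtain
$$\int F_V^{\otimes n}\,d\nu(F)=0\quad\text{as a measure on }V^n,\qquad n\in\Lambda,\ n\ge1. \tag{4}$$
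The number of points of $F_V$ is bounded on $\mathcal X$. In (a) it is at most $N$, and in (b) we let $N$ denote such a bound. In either case $\Lambda$ contains positive integers $\lambda_1<\dots<\lambda_N$, and $\lambda_l\ge l$.

Let $\nu_j$ be the image of $\nu$ under $F\mapsto F_V$, restricted to diagrams with $j$ points. Put $M_{j,k}=\int F^{\otimes k}d\nu_j$. Let $1\le k\le N$, and suppose inductively that $\nu_j=0$ for $1\le j<k$. Integrating out all but $k$ variables in (4) gives
$$\sum_{j=k}^Nj^{\lambda_l-k}M_{j,k}=0,\qquad l=k,\dots,N.$$
This generalized Vandermonde system is nonsingular, so $M_{k,k}=0$. Taking marginals gives $M_{k,i}=0$ for $1\le i\le k$.

By inclusion–exclusion, the measure counting ordered $k$-tuples of points of $F$ with distinct indices is a fixed linear combination of images of the $F^{\otimes i}$, $1\le i\le k$, under diagonal maps. Its $\nu_k$-integral therefore vanishes. If $F$ has $k$ points and $f$ is bounded and continuous, this measure integrates $f(\{p_1,\dots,p_k\})$ to $k!f(F)$. Thus $\nu_k=0$. Finally, $\nu_0=0$ because $\nu$ annihilates constants.

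We have shown that $\int f(F_V)\,d\nu=0$ for every bounded continuous $f$ on $\mathcal D_1$. As $V$ exhausts $\Omega$, we have $F_V\to F$. Dominated convergence gives $\nu=0$. $\square$

In particular, $(1+k_\sigma)^m$ is universal on $\mathcal S_N$ exactly when $m\ge N$. No parity condition appears in Theorem 1. On a whole real inner product space, even strict positive definiteness requires infinitely many even and infinitely many odd exponents [16].

We now state the main result, with $E(N,\varepsilon)$ as in (1).

**Theorem 2.** *There are $\varepsilon_0,c,C>0$, depending only on $\sigma,R,q$, with the following property. For all $N\ge1$ and $0<\varepsilon\le\varepsilon_0N^{1/q-1}$,*
$$c\,E(N,\varepsilon)\ \le\ \inf_K\ \log A_K(\mathcal S_N,\varepsilon)\ \le\ \log A_{\exp}(\mathcal S_N,\varepsilon)\ \le\ C\,E(N,\varepsilon),$$
*where the infimum is over all $K$ admissible on $\mathcal S_N$.*

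**Remark.** The Lipschitz condition refers to the Wasserstein metric, which behaves very differently from the distance between features. Place $N$ points at height $R/2$, with abscissae $h$ times the solutions of $T_N(x)=1/2$, where $T_N$ is the Chebyshev polynomial. Do the same for $T_N(x)=-1/2$. The two sets of abscissae have equal power sums of orders below $N$. As $h\to0$, the feature distance is thus $O(h^N)$, while the Wasserstein distance has order $h$. A function in $\operatorname{Lip}(\mathcal S_N)$ is therefore, in general, no better than $1/N$-Hölder as a function of $\Phi(F)$.

### 3.1 The upper bound

The plan is to replace $f(F)$ by $\mathbf E f(F')$, where $F'$ is a small random perturbation of $F$. The difficulty is that the features (2) are odd in $y$. Moving the points independently produces products of test functions evaluated at a single point, and these products need not be odd. We correct this by adding a geometrically distributed number of extra points, which mostly lie near the diagonal.

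For an integer $n\ge2$, put $\omega(y)=\min(1,ny)$.

**Lemma 1.** *There are nodes $v_1,\dots,v_J\in\{y\ge0\}$ with $J\le Cn^2$, and real polynomials $\chi_1(x,y),\dots,\chi_J(x,y)$ and $\beta(y)$ of degree at most $Cn$, with the following properties.*

*(i) On $[-R,R]^2$, we have $\chi_j\ge0$, $\sum_j\chi_j=1$, and*
$$\sum_j\chi_j(x,y)\,\big|(x,|y|)-v_j\big|^q\le Cn^{-q}.$$

*(ii) Put $\gamma(y)=-\beta(-y)$. On $[0,R]$,*
$$0\le\beta\le1,\qquad 0\le\gamma\le\tfrac18,\qquad \beta+\gamma\le C\omega,\qquad (1-\beta+\gamma)\,y^q\le Cn^{-q}\omega.$$

*Proof.* Let $r=\lceil q\rceil+1$. The Jackson kernel $L(\theta)=(\sin(n\theta/2)/\sin(\theta/2))^{2r}$ is a trigonometric polynomial of degree less than $rn$. For $|\theta|\le\pi$ it satisfies $L(\theta)\le Cn^{2r}(1+n|\theta|)^{-2r}$. With $\theta_i=2\pi i/(rn)$, $1\le i\le rn$, the sum $\sum_iL(\theta-\theta_i)$ is a constant $Z\ge L(0)=n^{2r}$. Hence
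$$\pi_i(R\cos\theta)=\frac{L(\theta-\theta_i)+L(-\theta-\theta_i)}{2Z}$$
defines polynomials that are nonnegative on $[-R,R]$ and sum to one. Put $t_i=R\cos\theta_i$. Since $2r>q+1$, the bound on $L$ gives $\sum_i\pi_i(t)|t-t_i|^q\le Cn^{-q}$. The products $\pi_i(x)\pi_{i'}(y)$, with nodes $(t_i,|t_{i'}|)$, satisfy (i).

Next consider the even polynomial $U(t)=(T_{2n+1}(t)/t)^{2r}$. From $|T_{2n+1}(t)|=|\sin((2n+1)\arcsin t)|$ we get $U\le C\min(n,1/t)^{2r}$ on $(0,1]$, and $U\ge cn^{2r}$ on $[0,1/(2n+1)]$. The odd polynomial
$$\zeta(y)=\int_0^{y/R}U\Big/\int_0^1U$$
therefore satisfies $0\le\zeta\le\min(1,Cny)$ and $1-\zeta\le C(ny)^{1-2r}$ on $(0,R]$. Set $\beta=\zeta(1+\zeta)/2$. Then $\gamma=\zeta(1-\zeta)/2$, $\beta+\gamma=\zeta$ and $1-\beta+\gamma=1-\zeta^2$. Property (ii) follows by treating $ny\le1$ and $ny>1$ separately. $\square$

The next proposition allows infinitely many points, provided that most are close to the diagonal.

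**Proposition 1.** *Let $1\le N\le n$ be integers with $n\ge2$. Let $\mathcal X\ni\emptyset$ be a set of diagrams in $T$, each satisfying*
$$\sum_{p\in F}\omega(y_p)\le N. \tag{5}$$
*For every $f\in\operatorname{Lip}(\mathcal X)$ there is $g\in\mathcal H_{\exp}$ with*
$$\sup_{\mathcal X}|f-g|\le CN^{1/q}/n\qquad\text{and}\qquad\kappa\|g\|\le\exp(CNn\log n).$$

*Proof.* By (5), $d_1(F,\emptyset)\le CN$ on $\mathcal X$. Hence $|f|\le CN$ and $\kappa\le e^{CN^2}$. By McShane's extension and truncation, we may assume that $f$ is defined on $\mathcal D_1$, with the same bound and Lipschitz constant.

We prove the error estimate for all finite diagrams $F$ in $T$ that satisfy (5). The function $g$ will be a polynomial in finitely many coordinates of $\Phi$, so the estimate extends to infinite diagrams by continuity.

*Step 1: a random perturbation.* Let $\mathcal A$ be the commutative Banach algebra of complex power series in $z_1,\dots,z_J$ with summable coefficients, under the $\ell^1$ norm. Define a linear functional $\mathcal L$ on $\mathcal A$ by letting $\mathcal L(z^\alpha)$ be the value of $f$ at the diagram with $\alpha_j$ copies of each $v_j$. Nodes on the diagonal are ignored. For $a\in\mathcal A$,
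$$|\mathcal La|\le CN\|a\|,\qquad|\mathcal L((z_j-1)a)|\le y_{v_j}\|a\|. \tag{6}$$
Put $\psi_j(x,y)=\beta(y)\chi_j(x,y)$ and $h(p)=\sum_j\psi_j(p)(z_j-1)$. For $p=(x,y)\in T$, we abbreviate $\beta(y),\gamma(y),\omega(y)$ to $\beta,\gamma,\omega$. Then $\|h(p)\|\le2\beta$ and $\|h(\bar p)\|\le2\gamma\le1/4$. Consequently
$$Z_F(\lambda)=\prod_{p\in F}\frac{1+\lambda h(p)}{1+\lambda h(\bar p)}=\sum_{m\ge0}\lambda^mZ_{F,m} \tag{7}$$
is an $\mathcal A$-valued holomorphic function for $|\lambda|<4$.

At $\lambda=1$, each factor is a probability generating function. The factor
$$1+h(p)=1-\beta+\beta\sum_j\chi_j(p)z_j$$
deletes $p$ with probability $1-\beta$, and otherwise moves it to a node drawn from $(\chi_j(p))_j$. The factor
$$(1+h(\bar p))^{-1}=\sum_{l\ge0}\frac{\gamma^l}{(1+\gamma)^{l+1}}\Big(\sum_j\chi_j(\bar p)z_j\Big)^l$$
adds a geometric number of nodes, with mean $\gamma$, drawn from $(\chi_j(\bar p))_j$. Let $F'$ be the result of performing all these operations independently. Then $\mathcal LZ_F(1)=\mathbf Ef(F')$. Matching deleted and added points to the diagonal, Lemma 1 gives
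$$\mathbf E\,d_q(F,F')^q\le\sum_{p\in F}\Big[(1-\beta)y^q+C\beta n^{-q}+C\gamma(y^q+n^{-q})\Big]\le CNn^{-q}.$$
Therefore
$$|f(F)-\mathcal LZ_F(1)|\le CN^{1/q}/n. \tag{8}$$

*Step 2: truncation at degree $O(N)$.* Let $|\lambda|=2$. The factors $1+\lambda h(p)$ and $(1+\lambda h(\bar p))^{-1}$ have norms at most $1+4\beta$ and $1+8\gamma$, respectively. By (5), every product of a subcollection of these factors has norm at most $e^{CN}$. Let
$$Z_F^0(\lambda)=\prod_{p\in F,\ y_p>1/n}(1+\lambda h(p)),$$
which is a polynomial in $\lambda$ of degree at most $N$.

Pass from $Z_F^0$ to $Z_F$ by inserting the missing factors one at a time. Each insertion changes the product either by $\lambda h(p)a$ with $y_p\le1/n$, or by $-\lambda h(\bar p)a$. In both cases $\|a\|\le e^{CN}$. By (6) and Lemma 1(i), the value of $\mathcal L$ changes by at most $2e^{CN}\beta(y+C/n)$ or $2e^{CN}\gamma(y+C/n)$, respectively. Both are at most $Ce^{CN}\omega/n$. For the second, use $\gamma y=(\gamma y^q)^{1/q}\gamma^{1-1/q}\le C\omega/n$.

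Summing over the insertions gives $|\mathcal L(Z_F-Z_F^0)|\le e^{CN}/n$ on $|\lambda|=2$. By Cauchy's estimate, $|\mathcal LZ_{F,m}|\le2^{-m}e^{CN}/n$ for $m>N$. Take $M=C_1N$ with a sufficiently large integer constant $C_1$. Then
$$g_0(F)=\sum_{m\le M}\mathcal LZ_{F,m}\qquad\text{satisfies}\qquad|g_0(F)-\mathcal LZ_F(1)|\le1/n. \tag{9}$$

*Step 3: only odd test functions occur.* For small $\lambda$,
$$Z_F(\lambda)=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k+1}\lambda^k}{k}\sum_{p\in F}\big(h(p)^k-h(\bar p)^k\big)\Big).$$
The inner sum equals $\sum_{\mathbf j\in\{1,\dots,J\}^k}F(u_{\mathbf j})\prod_{i=1}^k(z_{j_i}-1)$, where
$$u_{\mathbf j}(p)=\prod_{i=1}^k\psi_{j_i}(p)-\prod_{i=1}^k\psi_{j_i}(\bar p).$$
Call $k$ the *order* of $u_{\mathbf j}$. This polynomial is odd in $y$ and has degree at most $Ckn$. Its modulus is at most $2$ on $[-R,R]^2$, and at most $\beta+\gamma\le C\omega$ on $T$.

Expanding the exponential shows that $g_0$ is a real linear combination of products $F(u_1)\cdots F(u_l)$, in each of which the orders sum to at most $M$. The coefficients do not depend on $F$. An integer $m$ has at most $2^m$ compositions, so by (6) the absolute values of the coefficients sum to at most
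$$CN\sum_{m\le M}2^m(2J)^m\le n^{CN}. \tag{10}$$

*Step 4: passage to the RKHS.* Put $t=(x^2+y^2)/(4\sigma)$. Let $g$ be obtained from $g_0$ by replacing each test function $u$ with
$$\tilde u=u\,e^{-t}\sum_{i<S}\frac{t^i}{i!},\qquad S=C_2n.$$
On $[-R,R]^2$, the multiplier of $u$ lies in $[0,1]$ and differs from $1$ by at most $t^S/S!\le C^S/S!$. By (5), both $|F(u)|$ and $|F(\tilde u)|$ are at most $CN$, and $|F(u)-F(\tilde u)|\le CN\,C^S/S!$. Using (10) and $N\le n$,
$$|g(F)-g_0(F)|\le n^{CN}M(CN)^M\frac{C^S}{S!}\le n^{Cn}\frac{C^S}{S!}\le\frac1n \tag{11}$$
for a sufficiently large integer constant $C_2$. Estimates (8), (9) and (11) give the stated accuracy.

Suppose $u$ has order $k\le M$. Then $e^t\tilde u$ is a polynomial that is odd in $y$, has degree at most $D=Ckn$, and is bounded by $C$ on $[-R,R]^2$. Expansion in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^D$. By (2), $F(\tilde u)=\langle v,\Phi(F)\rangle$ for a finitely supported $v$ with
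$$\|v\|\le(CD)^D\le n^{Ckn},$$
where we used $k\le Cn$. By (H1), each product in $g$ has norm at most $\sqrt{M!}\,n^{CMn}$. Together with (10) and $\kappa\le e^{CN^2}$, this gives $\kappa\|g\|\le n^{CNn}$. $\square$

### 3.2 The lower bound

Put $I=[0,R/2]$. For $x\in I^N$ and $t>0$, let $F(x,t)=\{(x_1,t),\dots,(x_N,t)\}$, and let $F(x,0)=\emptyset$. We first construct a Lipschitz function that is hard to approximate on one horizontal line.

**Lemma 2.** *There is a constant $c_0>0$ with the following property. Let $0<\delta\le c_0/N$, $\tau\ge\delta\log(1/\delta)$ and $\varepsilon=\delta N^{1/q}$. Then there is $f\in\operatorname{Lip}(\mathcal D_1)$ with $|f|\le4\varepsilon$ for which the following holds. If $r\ge R$, the function $\Gamma$ is symmetric and holomorphic near the polydisc $\{x\in\mathbb C^N:|x_i|\le r\}$, and*
$$|\Gamma(x)-f(F(x,\tau))|\le2\varepsilon\qquad\text{for all }x\in I^N,$$
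*then the maximum $B$ of $|\Gamma|$ on the polydisc satisfies $B\ge\varepsilon\,(2r/R)^{c_0N/\delta}$.*

*Proof.* Let $\ell=R/(4N)$ and $I_i=[(2i-2)\ell,(2i-1)\ell]\subset I$. On the box $\prod_iI_i$, put
$$\Delta(x,x')=\sum_i\min(|x_i-x_i'|,\tau).$$
A matching between $F(x,\tau)$ and $F(x',\tau)$ sends $(x_i,\tau)$ to the diagonal, to $(x_i',\tau)$, or to a point at distance at least $\ell\ge|x_i-x_i'|$. By Hölder's inequality,
$$d_q(F(x,\tau),F(x',\tau))\ge N^{1/q-1}\Delta(x,x'). \tag{12}$$

A $\Delta$-ball of radius $8N\delta$ in the box has volume at most
$$\int_{\prod_i I_i} e^{8N-\Delta(x,x')/\delta}\,dx'\le e^{8N}\big(2\delta+\ell e^{-\tau/\delta}\big)^N\le(C\delta)^N.$$
A maximal $8N\delta$-separated subset $Y$ of the box therefore has at least $(c_1/(N\delta))^N$ elements, where $c_1$ does not depend on $c_0$.

Let $D=\lfloor c_0N/\delta\rfloor$. The symmetric polynomials of degree at most $D$ in $N$ variables have a basis of monomials in the elementary symmetric polynomials. It is indexed by the $k\in\mathbb N_0^N$ with $\sum_iik_i\le D$. The unit cubes based at these $k$ lie in the simplex $\{v\ge0:\sum_iiv_i\le D+N^2\}$. So the dimension is at most
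$$\frac{(D+N^2)^N}{(N!)^2}\le\Big(\frac{2e^2c_0}{N\delta}\Big)^N<|Y|,$$
provided that $c_0$ is small. Hence some nonzero real vector $(\xi_x)_{x\in Y}$ annihilates all these polynomials.

Set $f(F(x,\tau))=4\varepsilon\operatorname{sign}\xi_x$ for $x\in Y$, and $f(\emptyset)=0$. By (12), the diagrams $F(x,\tau)$, $x\in Y$, are $8\varepsilon$-separated. Their distance from $\emptyset$ is $\tau N^{1/q}\ge4\varepsilon$ if $c_0\le e^{-4}$. Thus $f$ is 1-Lipschitz, and it extends to $\mathcal D_1$ with the same Lipschitz constant and $|f|\le4\varepsilon$. Pairing with $\xi$ shows that every symmetric polynomial of degree at most $D$ differs from $f(F(x,\tau))$ by at least $4\varepsilon$ at some $x\in Y$.

By Cauchy's estimate, the homogeneous part of $\Gamma$ of degree $m$ is bounded on $I^N$ by $B(R/(2r))^m$. The Taylor polynomial of $\Gamma$ of degree $D$ is symmetric, and on $I^N$ it is within $2B(R/(2r))^{D+1}$ of $\Gamma$. This quantity must be at least $2\varepsilon$, which proves the lemma. $\square$

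With a fixed radius $r$, Lemma 2 gives the order $N/\delta$. To gain the logarithm, we need $r$ to be a positive power of $1/\delta$, although $K$ may have a finite radius of convergence. We achieve this by showing that, close to the diagonal, a bounded approximant is nearly a polynomial of low degree in the height $t$.

**Proposition 2.** *Let $\mathcal X=\mathcal S_N$, let $N\delta$ be at most a sufficiently small constant, and put $\varepsilon=\delta N^{1/q}$. There is $f\in\operatorname{Lip}(\mathcal S_N)$ with $|f|\le4\varepsilon$ for which the following holds. If $G$ is holomorphic on $\mathbb B$, and $|G(\Phi(F))-f(F)|\le\varepsilon$ for all $F\in\mathcal S_N$ with $\Phi(F)\in\mathbb B$, then*
$$\sup_{\mathbb B}|G|\ge\exp\Big(c\,\frac N\delta\log\frac1\delta\Big).$$

*Proof.* Take $f$ from Lemma 2 with $\tau=\sqrt\delta$. We may assume that $G$ is bounded. Let $a\ge0$ be minimal with $|G|\le5\varepsilon e^a$ on $\mathbb B$.

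We have $\rho\ge N\|\phi(0,R)\|\ge cN$. By (3), there is a constant $t_0\in(0,R/2]$ such that $\|\sum_i\phi(x_i,t)\|\le\rho/2$ whenever $(x,t)\in\mathbb C^{N+1}$ satisfies
$$|t|\le t_0\exp\Big(-\max_i\frac{(\operatorname{Im}x_i)^2}{2\sigma}\Big). \tag{13}$$
On this region, write
$$\Theta(x,t)=G\Big(\sum_i\phi(x_i,t)\Big)=\sum_{m\ge0}\Theta_m(x)\,t^m.$$
The function $\Theta$ is holomorphic near the region, which contains $\mathbb C^N\times\{0\}$. Each $\Theta_m$ is therefore entire and symmetric.

Fix $x\in I^N$. For $t\in[0,t_0]$, the diagram $F(x,t)$ belongs to $\mathcal S_N$, so $|\Theta(x,t)|\le5\varepsilon$. The map $w=\sqrt{t/t_0}$ takes the disc $|t|<t_0$, slit along $[0,t_0)$, onto the upper half of the unit disc. There, the bounded harmonic function $\frac2\pi\arg\frac{1+w}{1-w}$ equals $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arctan|w|\le2|w|$. The maximum principle for $\log|\Theta|$, in the form of the two-constants theorem, gives
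$$|\Theta(x,t)|\le5\varepsilon\exp\big(2a\sqrt{|t|/t_0}\big),\qquad|t|\le t_0.$$

For small $\delta$ we have $2\tau\le t_0$. Cauchy's estimate on $|t|=2\tau$ yields
$$|\Theta_m(x)|\,\tau^m\le5\varepsilon\,2^{-m}e^{Ca\sqrt\tau}.$$
Hence there is an integer $m_0\le4+Ca\sqrt\tau$ such that
$$\Gamma(x)=\sum_{m\le m_0}\Theta_m(x)\,\tau^m$$
is within $\varepsilon$ of $\Theta(x,\tau)$ on $I^N$. It is then within $2\varepsilon$ of $f(F(x,\tau))$.

Now take $r=\tau^{-1/4}=\delta^{-1/8}$, which is at least $R$ for small $\delta$. On the polydisc of radius $r$, condition (13) and Cauchy's estimate give
$$|\Theta_m|\le5\varepsilon e^a\,t_0^{-m}e^{mr^2/(2\sigma)}.$$
Since $r^2\sqrt\tau=1$, it follows that
$$|\Gamma|\le10\,\varepsilon\exp\Big(a+\frac{m_0r^2}{2\sigma}\Big)\le\varepsilon\exp\big(Ca+C\delta^{-1/4}\big).$$
Lemma 2 now implies
$$Ca+C\delta^{-1/4}\ge\frac{c_0N}{\delta}\log\frac{2\delta^{-1/8}}{R}.$$
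For small $\delta$, this gives $a\ge c(N/\delta)\log(1/\delta)$. In particular $a>0$, so $\sup|G|=5\varepsilon e^a\ge\delta e^a$. Decreasing $c$ absorbs the factor $\delta$. $\square$

*Proof of Theorem 2.* Put $\delta=\varepsilon N^{-1/q}$, so that $N\delta\le\varepsilon_0$. Since $\delta^{-1}\le N/\varepsilon\le\delta^{-2}$, the quantities $E(N,\varepsilon)$ and $(N/\delta)\log(1/\delta)$ agree up to a factor of $2$. Every diagram in $\mathcal S_N$ satisfies (5), so Proposition 1 with $n=\lceil C/\delta\rceil$ gives the upper bound. Proposition 2 and (H2) give the lower bound, with a function $f$ and constants that do not depend on $K$. $\square$

**Remark.** For the u-PSS kernel on $\mathcal S_N$, we have $0\le\log\kappa\le CN^2$, while $E(N,\varepsilon)\ge N^2/\varepsilon_0$. After decreasing $\varepsilon_0$, both bounds for this kernel therefore also hold with $\|g\|$ in place of $\kappa\|g\|$.

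## 4 Applications

### 4.1 Two-sample testing

For Borel probability measures $P,Q$ on $\mathcal S_N$, put
$$W(P,Q)=\sup_{f\in\operatorname{Lip}(\mathcal S_N)}\int f\,d(P-Q),\qquad \operatorname{MMD}_K(P,Q)=\sup_{g\in\mathcal H_K,\ \|g\|\le1}\int g\,d(P-Q).$$
By Kantorovich duality, $W$ is the least expected $d_q$-distance over all couplings of $P$ and $Q$. The MMD equals $\|\mu_P-\mu_Q\|$, the distance between the mean embeddings [7].

**Corollary 1.** *Let $N$ and $\varepsilon$ be as in Theorem 2, with $\varepsilon_0$ sufficiently small.*

*(a) If $W(P,Q)\ge\varepsilon$, then $\operatorname{MMD}_{\exp}(P,Q)\ge\kappa\,e^{-CE(N,\varepsilon)}$.*

*(b) For every admissible $K$, there are $P,Q$ with $W(P,Q)\ge\varepsilon$ and $\operatorname{MMD}_K(P,Q)\le\kappa\,e^{-cE(N,\varepsilon)}$.*

*Proof.* Approximating each $f$ within $\varepsilon/4$ gives
$$W(P,Q)\le\varepsilon/2+A_{\exp}(\mathcal S_N,\varepsilon/4)\operatorname{MMD}_{\exp}(P,Q)/\kappa.$$
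Part (a) follows from Theorem 2.

For (b), take $f$ from Proposition 2, and write the lower bound there as $A_0\ge e^{cE(N,\varepsilon)}$. Consider the convex set
$$\mathcal C=\{g+b:\ g\in\mathcal H_K,\ \kappa\|g\|\le A_0/4,\ b\in\mathbb R\}.$$
Suppose $g+b\in\mathcal C$ is uniformly within $\varepsilon$ of $f$. Evaluation at $\emptyset$ gives $|b|\le A_0/4+\varepsilon$. By (H2), $g+b$ then comes from a holomorphic function bounded by $A_0/2+\varepsilon<A_0$, contrary to Proposition 2.

We can therefore separate $\mathcal C$ from the open $\varepsilon$-ball about $f$ in $C(\mathcal S_N)$. This gives a signed measure $\nu$ of total variation $2$ with
$$\sup_{u\in\mathcal C}\int u\,d\nu\le\int f\,d\nu-2\varepsilon.$$
It must annihilate constants, so $\nu=P-Q$ for probability measures $P,Q$. Consequently
$$\frac{A_0}{4\kappa}\operatorname{MMD}_K(P,Q)+2\varepsilon\le\int f\,d\nu\le\min\{W(P,Q),8\varepsilon\}.$$
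This proves (b) when $\varepsilon_0\le1/24$. $\square$

As an illustration, draw independent samples $X$ and $Y$ of size $m$ from $P$ and $Q$, with empirical mean embeddings $\mu_X,\mu_Y$. Reject $H_0:P=Q$ when $\|\mu_X-\mu_Y\|^2>2\kappa^2/(\alpha m)$. Since
$$\mathbf E\|(\mu_X-\mu_Y)-(\mu_P-\mu_Q)\|^2\le2\kappa^2/m,$$
Markov's inequality shows that the test has level $\alpha$. By (a), the u-PSS test has power at least $1-\alpha$ against every pair with $W\ge\varepsilon$ once $m\ge\alpha^{-1}e^{CE(N,\varepsilon)}$.

Conversely, for any admissible $K$, the rejection probability is at most $\alpha\big(1+m\operatorname{MMD}_K^2/(2\kappa^2)\big)$. For the pair in (b), it stays below $2\alpha$ whenever $m\le e^{cE(N,\varepsilon)}$. Thus, at fixed $\alpha<1/3$, formula (1) is also the order of the logarithm of this test's worst-case sample size.

### 4.2 Diagrams with infinitely many points

For $0<s<1$, let $\mathcal B_s$ be the set of diagrams in $T$ with $\sum_{p\in F}y_p^s\le1$. This replaces the bound on the number of points by a bound on total persistence. In this subsection, constants may also depend on $s$.

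**Theorem 3.** *Let $\vartheta=(1+s)/(1-s/q)$. For all sufficiently small $\varepsilon$,*
$$\frac{c\,\varepsilon^{-\vartheta}}{\log^{\vartheta+s}(1/\varepsilon)}\ \le\ \inf_K\ \log A_K(\mathcal B_s,\varepsilon)\ \le\ \log A_{\exp}(\mathcal B_s,\varepsilon)\ \le\ C\,\varepsilon^{-\vartheta}\log(1/\varepsilon),$$
*where the infimum is over all $K$ admissible on $\mathcal B_s$.*

*Proof.* Since $\omega(y)\le(ny)^s$, condition (5) holds on $\mathcal B_s$ with $N=\lceil n^s\rceil\le n$. Proposition 1 gives accuracy $Cn^{s/q-1}$ with $\log(\kappa\|g\|)\le Cn^{1+s}\log n$. Taking $n=\lceil C\varepsilon^{-1/(1-s/q)}\rceil$ proves the upper bound.

For the lower bound, put
$$\delta=\big(\varepsilon\log(1/\varepsilon)\big)^{1/(1-s/q)},\qquad\tau=\delta\log(1/\delta),\qquad N=\lfloor\tau^{-s}\rfloor.$$
For small $\varepsilon$, we have $N\delta\le c_0$ and $\delta N^{1/q}\ge\varepsilon$, the latter because $s/q<1$. Moreover, $F(x,\tau)\in\mathcal B_s$ for all $x\in I^N$. Let $f$ be given by Lemma 2 for these $N,\delta,\tau$. Suppose that $g\in\mathcal H_K$ is within $\varepsilon$ of $f$ on $\mathcal B_s$, and let $G$ be as in (H2).

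Here $\rho\ge\|\phi(0,\min(1,R))\|>0$. On the polydisc of radius $R$, inequality (3) gives
$$\Big\|\sum_i\phi(x_i,\tau)\Big\|\le CN\tau\le C\tau^{1-s}<\rho$$
for small $\varepsilon$. Lemma 2 therefore applies to $\Gamma(x)=G(\sum_i\phi(x_i,\tau))$ with $r=R$, and yields $\kappa\|g\|\ge\varepsilon\,2^{c_0N/\delta}$. Finally,
$$N/\delta\ge\tfrac12\,\delta^{-1-s}\log^{-s}(1/\delta)\ge c\,\varepsilon^{-\vartheta}\log^{-\vartheta-s}(1/\varepsilon).\qquad\square$$

## 5 Discussion

Theorems 1 and 2 determine both when a Taylor kernel on the PSS features is universal and what the best such kernel costs. The exponential chosen in [10] has many more nonzero coefficients than universality on $\mathcal S_N$ requires, and it attains the best possible order in both $N$ and $\varepsilon$. The remaining cost is due to the feature map: Proposition 2 applies to every bounded holomorphic function on the feature ball.

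Several questions remain. Our constants depend on $\sigma$, so the results do not cover scales that shrink with $\varepsilon$. They also depend on $q$, and we have not determined the exact dependence on $N$ for the bottleneck distance, or for $\varepsilon>\varepsilon_0N^{1/q-1}$. Theorem 3 identifies the exponent $\vartheta$ but leaves a logarithmic gap. Finally, the sample size lower bound in Section 4.1 concerns a distribution-free threshold. Tests calibrated by permutations, as used in [10], need a separate analysis.
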